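# How Far Beyond 1 − 1/e? Adaptive Influence Maximization in Subcritical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu and Truong (2019) study a brand that seeds one user per round in a network whose users share without pay at most once. Their learning algorithm earns $1-1/e$ times the optimal reward, up to a sublinear error. They assume that the network is subcritical: the largest influence probability times the largest out-degree is some $\lambda<1$. The known obstacles to beating $1-1/e$ all violate this assumption, so we ask how far the factor can be raised.

For the greedy policy and for their learning algorithm, the answer is exact. If a seed activates at most $\mu\le1$ other users on average, the worst-case factor is $1-\mu e^{-\mu}$. Our example also shows that $1-1/e$ is tight for these algorithms on subcritical networks.

For arbitrary polynomial-time policies, the answer is exact to first order. Under the Unique Games Conjecture the best factor is $1-\lambda/2+O(\lambda^2)$, whereas greedy has $1-\lambda+O(\lambda^2)$. The hardness comes from choosing the order of the seeds.

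## 1. Introduction

Most sponsored posts do not go viral. A typical online cascade is small and ends within one step of its source (Goel et al. 2012). A brand that pays influencers therefore usually works in a subcritical network, where each share produces less than one further share on average. Worst-case guarantees for seeding, however, are known to be tight only on networks with large cascades.

We study this gap in the model of Wang, Xu and Truong (2019), hereafter WXT. A brand seeds one user in each of $T$ rounds and observes each cascade before choosing again. A user may be paid many times but acts as an unpaid intermediary at most once. WXT analyze the greedy policy and a learning version of it, UCB-AIMI. With an exact greedy oracle, their online guarantee is $(1-1/e)\,\mathrm{OPT}-\tilde O(\sqrt T)$. It holds under their Assumption 1, which says that $\lambda:=p_{\max}d_{\max}<1$.

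One might expect this assumption to improve the factor, since no user then reaches even one follower on average. We show that it does not. For every $\lambda\le 1$ we construct a subcritical network on which greedy never gains a user for free and earns only about $1-\lambda e^{-\lambda}$ of the optimum (Theorem 1). We prove a matching guarantee in terms of the mean number $\mu$ of unpaid activations per seed (Theorem 2). Both statements carry over to UCB-AIMI (Theorem 5).

We then consider all polynomial-time policies. A post is wasted on a follower who was paid earlier, so ordering the seeds contains the Maximum Acyclic Subgraph problem. This gives a lower bound on the loss of every efficient policy (Theorem 3). A policy based on linear programming matches that bound to first order (Theorem 4).

| Networks | Factor of greedy and UCB-AIMI | Best polynomial-time factor |
|---|---|---|
| At most $\mu\le 1$ unpaid activations per seed on average | exactly $1-\mu e^{-\mu}$ | $1-\mu/2+O(\mu^2)$ |
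| $p_{\max}d_{\max}\le\lambda$ | $1-\lambda+O(\lambda^2)$ | $1-\lambda/2+O(\lambda^2)$ |
| $p_{\max}d_{\max}<1$ | exactly $1-1/e$ | between $1-1/e$ and $0.947$ |

At $\lambda=0.1$, for example, the greedy factor lies in $[0.900,0.910]$ and the best polynomial-time factor lies in $[0.942,0.964]$. We do not determine the $O(\cdot)$ terms or the last entry of the table.

The upper bounds in the last column assume the Unique Games Conjecture (UGC) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. A proof of the conjecture has been announced (OpenAI 2026), but we keep it as an explicit hypothesis. All other results are unconditional.

## 2. Problem Formulation

The network $\mathcal G=(\mathcal V,\mathcal E)$ is a simple directed graph on $n$ nodes. Edge $e$ has influence probability $w(e)$. Node $v$ has reward $r(v)\in(0,1]$, and $r(S)$ denotes the total reward of a set $S$. All seeds have unit cost.

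In each round a policy chooses one seed, which starts an independent cascade (Kempe et al. 2003). Every node activated in the round *fires* once: it flips a fresh coin with bias $w(e)$ on each outgoing edge $e$, and each success activates the follower. A node that fires as a non-seed becomes *spent*, and its incoming edges are removed for all later rounds. Any node, spent or not, can still be seeded.

A node is *active* once it has been activated in some round. The policy observes every coin flip. Its payoff is the total reward of the nodes that are active after $T$ rounds.

### 2.1. Limitations of the known lower bounds

The hardness of beating $1-1/e$ comes from maximum coverage (Feige 1998). The closest example to ours is due to Chen et al. (2020), who show that $1-1/e$ is tight for adaptive greedy. Both constructions give a node many outgoing edges of probability one, so neither applies under Assumption 1.

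Other work restricts the topology and seeds non-adaptively. Khanna and Lucier (2014) treat undirected graphs, and Liu and Tao (2026) treat acyclic graphs. Work on adaptivity gaps, most recently by de Azevedo and Hennebelle (2026), compares two optima and does not address the ratio of adaptive greedy.

Curvature bounds (Conforti and Cornuéjols 1984) do not apply either, because the marginal gain of a node can fall to zero however small $\lambda$ is. We know of no earlier tight ratio for adaptive seeding as a function of cascade size.

### 2.2. Beyond the sample-path argument

Theorem 1 of WXT fixes the sequence of coin outcomes on every edge. It states that placing extra seeds in front of a seeding sequence cannot lower the reward. We cannot use this statement, because it fails on graphs with cycles.

Take the edges $A\to C$, $C\to X$, $X\to A$, $B\to X$ and $A\to Z$. Let $C\to X$ and $A\to Z$ fail on their first flip and succeed on their second. Let the other edges always succeed.

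- The sequence $(A,B)$ activates $A,C$ in round 1. It activates $B,X,A,Z$ in round 2, since $A$ is not spent.
- The sequence $(C,A,B)$ uses up the failure of $C\to X$ in round 1. Round 2 activates $A,C,X$, and the success on $X\to A$ has no effect because $A$ is the seed. Now $X$ is spent, so round 3 activates only $B$. Node $Z$ is never reached.

The offline $1-1/e$ guarantee of WXT is nevertheless correct. Lemma 2 recovers it with a different coupling.

### 2.3. Notation and definitions

**Rewards.** We write $f(\pi)$ for the expected payoff of policy $\pi$ and $\mathrm{OPT}$ for its maximum over adaptive policies. The seed of round $t$ is $s_t$, and $A_t$ is the active set after round $t$.

**Marginal gains.** Let $\Delta_t(v)$ be the expected gain from seeding $v$ in round $t$, given the first $t-1$ rounds. Put $\Delta_t^*=\max_v\Delta_t(v)$. Edges only disappear and the active set only grows, so $\Delta_t^*$ is nonincreasing on every sample path.

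**Deficit.** The deficit of a policy is
$$D(\pi)=\mathbb E\sum_{t=1}^T\big(\Delta_t^*-\Delta_t(s_t)\big).$$
The greedy policy has deficit zero.

**Live-edge graph.** The random graph $H$ contains each edge $e$ independently with probability $w(e)$. Its *row* $H(u)$ is the set of its edges leaving $u$. A run may use $H(u)$ as the coins of one firing of $u$. This preserves the law of the run, provided the firing is selected before the row is seen.

**Network parameters.** Let $\lambda(\mathcal G)=p_{\max}d_{\max}$, the largest edge probability times the largest out-degree. Let $q(u,v)$ be the probability that $u$ reaches $v$ in $H$, with $q(u,u)=1$. Put
$$\mu(\mathcal G)=\max_u\sum_{v\ne u}q(u,v),\qquad \rho(x)=1-xe^{-x}.$$
If $\lambda(\mathcal G)\le\lambda<1$, counting paths gives $\mu(\mathcal G)\le\lambda/(1-\lambda)$.

**Factor.** A policy has factor $\varphi$ on a class of networks if $f(\pi)\ge\varphi\,\mathrm{OPT}-\tilde O(\sqrt T)$ on that class. As in WXT, the error may depend on the gap $1-\lambda$. It may also depend polynomially on $d_{\max}$, $1/\min_e w(e)$, $\log(nT)$ and the feature parameters of Section 5. In all our lower-bound networks these quantities are at most polylogarithmic in $T$, and $\mathrm{OPT}=\Theta(T)$. The error is then $o(\mathrm{OPT})$.

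## 3. Offline Problem and the Exact Factor of the Greedy Policy

### 3.1. A network on which greedy gains nobody for free

The network has valuable *targets* and less valuable *connectors* that point to them. Greedy pays every target directly. A better policy pays only connectors and lets them collect the targets.

The geometric rewards follow the classical tight examples for greedy (Nemhauser et al. 1978). The use of feedback to avoid repeated hits is familiar from adaptivity-gap examples (Asadpour and Nazerzadeh 2016). To combine the two, we give each connector exactly one follower at every reward level.

**Theorem 1.** *Let $\lambda\in(0,1]$ and $\epsilon>0$. There are constants $k,p,\eta>0$ with $kp<\lambda$ such that, for every large $T$, some network $\mathcal G$ has the following properties.*

1. *It has $T^{O(1)}$ nodes and rewards in $[e^{-\lambda},1]$. Its maximum out-degree is $k$, every edge has probability $p$, and $\mu(\mathcal G)=\lambda(\mathcal G)=kp$.*
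2. *Every policy $\pi$ satisfies $f(\pi)\le(\rho(\lambda)+\epsilon)\,\mathrm{OPT}+D(\pi)/\eta$.*

*Proof.* For an integer $k\ge2$, set
$$b_j=e^{-\lambda+j\lambda/k}\ \ (0\le j\le k),\qquad p=\Big(1-\frac1k\Big)\big(1-e^{-\lambda/k}\big),\qquad N=\lceil pT\rceil .$$
Then $kp<\lambda$. Also $pb_i=(1-1/k)(b_i-b_{i-1})$, so
$$b_0+p\sum_{i=1}^jb_i=b_j-\frac{b_j-b_0}{k}.\tag{1}$$

For each level $j=1,\dots,k$, create $N$ targets of reward $b_j$. For each of the $N^k$ ways to choose one target per level, create $T$ connectors of reward $b_0$. Each of these connectors has an edge of probability $p$ to each of the $k$ chosen targets. There are no other edges, so property 1 holds. Write $B=\sum_{j=1}^kb_j$.

We first bound $\mathrm{OPT}$ from below. In each round, seed an unused connector that has an inactive follower at every level that is not yet exhausted. The number of targets activated at each level is then distributed as $\min\{N,\mathrm{Bin}(T,p)\}$, whose mean is at least $pT-\sqrt T$. Hence
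$$\mathrm{OPT}\ge b_0T+(pT-\sqrt T)B.\tag{2}$$

Now consider any policy, and put $\eta=(b_1-b_0)/k$. Suppose the policy seeds a connector that has an inactive follower, and let $j$ be the highest level of such a follower. By (1), the expected gain is at most $b_j-\eta$. Seeding that follower would gain $b_j$. The expected number of such rounds is therefore at most $D(\pi)/\eta$.

Each such round activates at most $kp<1$ targets on average. So the number $X$ of targets first activated by connectors satisfies $\mathbb EX\le D(\pi)/\eta$. At most $T+X$ nodes become active. Counting $b_0$ for each of them, and a further $b_j-b_0$ for each target at level $j$, gives
$$f(\pi)\le b_0T+(pT+1)(B-kb_0)+D(\pi)/\eta.\tag{3}$$

As $T\to\infty$, the ratio of the first two terms of (3) to the right side of (2) tends to
$$1-\frac{kp\,b_0}{b_0+pB}.$$
As $k\to\infty$ we have $kp\to\lambda$, and $b_0+pB\to1$ by (1). The expression thus tends to $\rho(\lambda)$. Take $k$ large, and then $T$ large. ∎

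With $\lambda=1$, Assumption 1 holds, all rewards are at least $1/e$, and greedy earns at most $(1-1/e+\epsilon)\,\mathrm{OPT}$. The example needs neither repeated seeds nor paths of length two. It therefore also applies to the models of Golovin and Krause (2011) and Sun et al. (2018), with one seed per round.

**Remark (unit rewards).** The first-order loss $\lambda$ does not require unequal rewards. Let $\lambda<1$. Take $k=1$ and any $p<\lambda/(1+\lambda)$, and set all rewards to one. Give each target a private follower, joined by an edge of probability $\lambda$.

An untouched target gains $1+\lambda$, while a connector gains at most $1+p(1+\lambda)<1+\lambda$. So greedy first seeds all $N$ targets, and then gains at most $1+\lambda^2$ per round. Its total is at most $(1+2\lambda^2)T+1$. The policy behind (2) earns at least $T+(1+\lambda)(pT-\sqrt T)$. Letting $p$ approach $\lambda/(1+\lambda)$ bounds the factor by $(1+2\lambda^2)/(1+\lambda)$.

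### 3.2. Two upper bounds on the optimal reward

We will need the tree-graph inequality of Aizenman and Newman (1984), whose short proof we recall.

**Lemma 1.** *Let $\mu(\mathcal G)\le\mu$. Given the past and the seed, the number of nodes that fire in a round has mean at most $1+\mu$ and second moment at most $(1+\mu)^3$.*

*Proof.* Removing edges only shrinks a cascade, so it suffices to consider the set reached from a node $u$ in $H$. The bound on the mean is the definition of $\mu(\mathcal G)$.

If $u$ reaches both $v$ and $v'$, then for some $z$ there are edge-disjoint paths in $H$ from $u$ to $z$, from $z$ to $v$, and from $z$ to $v'$. The probability that increasing events occur disjointly is at most the product of their probabilities (van den Berg and Kesten 1985). The second moment is thus at most $\sum_{z,v,v'}q(u,z)q(z,v)q(z,v')\le(1+\mu)^3$. ∎

Fix a policy $\pi$ and write $g_t=\mathbb E\Delta_t^*$. Our first bound on $\mathrm{OPT}$ replaces the sample-path argument and holds on every network.

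**Lemma 2.** *For $0\le t\le T$, we have $\mathrm{OPT}\le\mathbb E\,r(A_t)+Tg_{t+1}$.*

*Proof.* Run $\pi$ for $t$ rounds. Then run an optimal policy $\pi^*$ on a separate copy of the original network. Couple the two runs through one graph $H$:

- In the run of $\pi$, the *first* firing of each node $u$ uses $H(u)$.
- In the run of $\pi^*$, the unique *non-seed* firing of $u$, if there is one, uses $H(u)$.

All other firings use independent coins. Each run has the correct law.

Let $A=A_t$. No edge of $H$ leaves $A$. Indeed, let $u\in A$ and $(u,v)\in H$. When $u$ first fired, $v$ was either active already or became active.

Condition on the run of $\pi$, on the rows of $A$, and on the run of $\pi^*$ up to the choice of its seed $o$ in some round. A node outside $A$ that $\pi^*$ activates in this round is reached from $o$ by a path. All edges of this path after the first belong to $H$. Since no edge of $H$ leaves $A$, every node after $o$ lies outside $A$. These nodes are also unspent in the run of $\pi^*$.

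Neither run has read the row of any node that is outside $A$ and unspent for $\pi^*$. The expected reward collected outside $A$ in this round is therefore at most that of a fresh cascade from $o$ confined to $\{o\}\cup(\mathcal V\setminus A)$. No node outside $A$ is spent in the run of $\pi$, so this is at most $\Delta_{t+1}(o)\le\Delta^*_{t+1}$.

Sum over the $T$ rounds of $\pi^*$ and add $r(A)$. ∎

The second bound uses small cascades. An optimal policy activates at most $(1+\mu)T$ users on average, and greedy has already collected the equivalent of $T$ of the best ones. This lowers the coefficient $T$ in Lemma 2 to $\mu T$.

**Lemma 3.** *If $\mu(\mathcal G)\le\mu\le1$, then $\mathrm{OPT}\le f(\pi)+\mu Tg_{T+1}+D(\pi)+\sqrt{8T}$.*

*Proof.* For every $\delta\ge0$ and every set $S$, we have $r(S)\le\delta|S|+\sum_{v\in\mathcal V}(r(v)-\delta)_+$. By Lemma 1,
$$\mathrm{OPT}\le(1+\mu)T\delta+\sum_{v\in\mathcal V}(r(v)-\delta)_+.\tag{4}$$
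This deterministic inequality holds for all $\delta$, so we may substitute the random value $\delta=\Delta^*_{T+1}\le2$.

A node outside $A_T$ has reward at most $\delta$, because it could be seeded directly. Let $C_t=A_t\setminus A_{t-1}$. For $v\in C_t$, both $r(v)$ and $\delta$ are at most $\Delta_t^*$, so
$$(r(v)-\delta)_+\le r(v)\big(1-\delta/\Delta_t^*\big).$$
When $\delta>0$, inequality (4) therefore gives
$$\mathrm{OPT}\le r(A_T)+\mu T\delta+\delta\sum_{t=1}^T\frac{\Delta_t^*-r(C_t)}{\Delta_t^*}.$$

Define $M=\sum_{t=1}^T(\Delta_t(s_t)-r(C_t))/\Delta_t^*$, omitting terms with $\Delta_t^*=0$. Since $\delta\le\Delta_t^*$,
$$\mathrm{OPT}\le r(A_T)+\mu T\delta+\sum_{t=1}^T\big(\Delta_t^*-\Delta_t(s_t)\big)+\delta M.\tag{5}$$
Inequality (5) also holds when $\delta=0$, since then $A_T=\mathcal V$.

The terms of $M$ are martingale differences, and $r(C_t)/\Delta_t^*\le|C_t|$. Lemma 1 gives $\mathbb EM^2\le8T$. Hence $\mathbb E[\delta M]\le2\,\mathbb EM_+=\mathbb E|M|\le\sqrt{8T}$. Take expectations in (5). ∎

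### 3.3. The matching performance guarantee

We now combine the two bounds. Lemma 3 handles the case where the final marginal gain is small, and Lemma 2 the case where it is large.

**Theorem 2.** *On every network, every policy satisfies $f(\pi)\ge(1-1/e)\,\mathrm{OPT}-D(\pi)$. If $\mu(\mathcal G)\le\mu\le1$, then*
$$f(\pi)\ge(1-\mu e^{-\mu})\,\mathrm{OPT}-D(\pi)-\sqrt{8T}.$$

*Proof.* Let $S_t=g_1+\dots+g_t$, extended linearly to real $t$. Then $f(\pi)=S_T-D(\pi)$, and $\mathbb E\,r(A_t)\le S_t$ for integer $t$.

Lemma 2 gives $g_{t+1}\ge(\mathrm{OPT}-S_t)/T$. Thus, for integer $t$ and $u\in[0,1]$,
$$\mathrm{OPT}-S_{t+u}\le(1-u/T)(\mathrm{OPT}-S_t).$$
Iterating yields $S_{xT}\ge(1-e^{-x})\,\mathrm{OPT}$ for all $x\in[0,1]$. The case $x=1$ is the first claim.

If $Tg_{T+1}\le e^{-\mu}\,\mathrm{OPT}$, the second claim follows from Lemma 3. Otherwise, since $g_t$ is nonincreasing,
$$S_T\ge S_{\mu T}+(1-\mu)Tg_{T+1}\ge\big(1-e^{-\mu}+(1-\mu)e^{-\mu}\big)\mathrm{OPT}=\rho(\mu)\,\mathrm{OPT}.\qquad∎$$

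By Theorems 1 and 2, the greedy factor on networks with $\mu(\mathcal G)\le\mu$ is exactly $\rho(\min\{\mu,1\})$. It reaches $1-1/e$ as soon as the mean cascade has two users.

On networks with $\lambda(\mathcal G)\le\lambda\le1/2$, the factor lies between $\rho(\lambda/(1-\lambda))$ and $\rho(\lambda)$. Both are $1-\lambda+O(\lambda^2)$.

## 4. Offline Problem and the Limit of Polynomial-Time Policies

### 4.1. Hardness of ordering the seeds

For a digraph $G$, let $F(G)$ be the largest number of edges that point forward in an ordering of its nodes. Appendix A derives the following degree-bounded form of a theorem of Guruswami et al. (2011).

**Lemma 4.** *Assume the UGC and fix $\gamma>0$. Consider digraphs $G$ on $N$ nodes whose in-degrees and out-degrees are at most a given $K=O(\log^2N)$. It is NP-hard under randomized reductions to distinguish $F(G)\ge(1-\gamma)NK$ from $F(G)\le(1/2+\gamma)NK$.*

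The main task is to show that feedback and repeated firings cannot make up for the absence of a good ordering.

**Theorem 3.** *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $\lambda\in(0,1)$. On networks with unit rewards and $\lambda(\mathcal G)\le\lambda$, no randomized polynomial-time policy has a factor larger than*
$$h(\lambda)=\frac{1+\lambda(1+\lambda)/2}{2-e^{-\lambda}}=1-\frac\lambda2+O(\lambda^2).$$
*This holds even if the policy knows all influence probabilities.*

*Proof.* By continuity we may take $\lambda$ rational. Given $G$ as in Lemma 4, put probability $p=\lambda/K$ on every edge, add $N$ isolated nodes, and set $T=N$.

*Case 1: $F(G)\ge(1-\gamma)NK$.* Go through the nodes of $G$ in a best ordering. Seed each node that is inactive at its turn, and skip the others. Spend the saved rounds on isolated nodes. The payoff is $N$ plus the number of skipped nodes.

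Let first firings use $H$, and suppose $v$ has $k_v\le K$ earlier in-neighbors. All of them have fired before the turn of $v$. By concavity of $1-e^{-x}$, node $v$ is therefore skipped with probability at least
$$1-(1-p)^{k_v}\ge1-e^{-\lambda k_v/K}\ge\frac{k_v}{K}(1-e^{-\lambda}).$$
Since $\sum_vk_v=F(G)$,
$$\mathrm{OPT}\ge N(2-e^{-\lambda}-\gamma).\tag{6}$$

*Case 2: $F(G)\le(1/2+\gamma)NK$.* Fix any policy, and flip the coins of each cascade one at a time. Let

- $X$ be the expected number of nodes whose first activation is as a non-seed;
- $Y$ be the expected number of non-seed firings of nodes that were already active;
- $Z$ be the expected number of rounds whose seed was already active.

The expected payoff is at most $N-Z+X$.

The nodes of $G$ fire at most $N+Y+Z$ times in expectation. Each firing yields at most $\lambda$ successes on average, and each non-seed firing needs its own success. Hence
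$$X+Y\le\lambda(N+Y+Z).\tag{7}$$

Call a coin *useful* if its follower is inactive when the coin is flipped. Usefulness is determined before the flip, so $X$ equals $p$ times the expected number of useful coins.

On a given sample path, order the nodes by first activation, with the nodes never activated placed last. A useful coin from a first firing lies on a forward edge of this ordering. There are thus at most $F(G)$ such coins on every sample path. Each repeated firing adds at most $K$ useful coins. Hence
$$X\le pF(G)+\lambda(Y+Z).\tag{8}$$

Add $\lambda$ times (7) to $1-\lambda$ times (8). The terms in $Y$ cancel, leaving
$$X\le(1-\lambda)pF(G)+\lambda^2N+\lambda Z.$$
Since $pF(G)\le\lambda N(1/2+\gamma)$, we obtain
$$\mathrm{OPT}\le N\big(1+\lambda(1+\lambda)/2+\gamma\big).\tag{9}$$

Suppose a polynomial-time policy has a factor above $h(\lambda)$. For small $\gamma$ and large $N$, inequality (6) shows that its expected payoff in Case 1 exceeds the bound (9) by $\Omega(N)$. Payoffs lie in $[0,2N]$, so a constant number of simulations distinguishes the two cases with high probability. Lemma 4 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

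The class of networks grows with $\lambda$. So for every $\lambda\ge1/4$, the best polynomial-time factor is at most $h(1/4)<0.947$.

### 4.2. A policy that matches the hardness to first order

Theorem 3 suggests pricing an unpaid activation at half a seed. This leads to the linear program
$$\begin{aligned}
\mathrm{LP}(b)=\max_{x,y\ge0}\ \ &\sum_v r(v)(x_v+y_v)\\
\text{s.t.}\ \ &x_v+y_v\le1,\qquad y_v\le\sum_{u:(u,v)\in\mathcal E}w(u,v)\,x_u\qquad(v\in\mathcal V),\\
&\sum_v(x_v+y_v/2)\le b.
\end{aligned}$$
The policy rounds a solution in random order and then pays for the missing coverage.

> **Algorithm 1.**
> 1. Let $(x,y)$ solve $\mathrm{LP}(T)$. Put $c_v=1-y_v+y_v^2/2$. Define $z_v$ by $(1-x_v)c_v(1-z_v)=1-x_v-y_v$, with $z_v=0$ if $x_v=1$.
> 2. Independently, put each $v$ in a set $S$ with probability $x_v$, put it in a set $Q$ with probability $z_v$, and draw $\tau_v$ uniformly from $[0,1]$.
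> 3. Go through $S$ in increasing order of $\tau_v$, and then go through $Q$. Seed each node that is inactive at its turn. Stop if $T$ seeds have been used.

We have $0\le z_v\le x_v+y_v$, because $1-x_v-y_v\le(1-x_v)c_v\le1$.

**Theorem 4.** *Let $\mu(\mathcal G)\le\mu\le1$ and $\kappa=\frac\mu2+\frac{\mu^2}{2(1+\mu)}$. The expected payoff of Algorithm 1 is at least*
$$\frac{\mathrm{OPT}}{1+\kappa}-\sqrt{10T}.$$

*Proof.* *Step 1: the program bounds the optimum.* Run an optimal policy, and call a seed *new* if it is inactive when chosen. Let $y_v$ be the probability that $v$ is first activated directly by the seed of a round, and that this seed is new. Let $x_v$ be the probability that $v$ is first activated in any other way.

Node $u$ is a new seed with probability at most $x_u$. So $(x,y)$ satisfies the node constraints, and its objective value is $\mathrm{OPT}$.

We bound $\sum_v(x_v+y_v/2)$ round by round. A round whose seed is not new contributes at most $\mu\le1$. In a round with a new seed, let $m_1$ be the expected number of nodes that the seed activates directly. Let $m_2$ be the expected number of further nodes that fire. Then $m_1+m_2\le\mu$ and $m_2\le\mu m_1$, so $m_2\le\mu^2/(1+\mu)$. The round contributes at most
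$$1+\frac{m_1}2+m_2=1+\frac{m_1+m_2}2+\frac{m_2}2\le1+\kappa.$$
Dividing $(x,y)$ by $1+\kappa$ gives $\mathrm{LP}(T)\ge\mathrm{OPT}/(1+\kappa)$.

*Step 2: rounding without the budget.* Now let $(x,y)$ be the solution used by the algorithm, and ignore the limit of $T$ seeds. Let first firings use $H$. Say that $u$ *hits* $v$ if $u\in S$ and $(u,v)\in H$. In that case $v$ is active by the end of the turn of $u$.

The probability that no $u$ with $\tau_u<t$ hits $v$ is
$$\prod_u\big(1-t\,x_uw(u,v)\big)\le e^{-ty_v}.$$
Since $e^{-y_v}\le c_v$, node $v$ stays inactive with probability at most $(1-x_v)c_v(1-z_v)=1-x_v-y_v$. The expected payoff is therefore at least $\mathrm{LP}(T)$.

Node $v$ is seeded only if one of two disjoint events occurs. Either $v\in S$ and no earlier node hits it, or $v\in Q\setminus S$ and no node hits it. Let $I_v$ indicate their union. Dropping the subscript $v$ on the right,
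$$\begin{aligned}
\mathbb EI_v&\le x\int_0^1e^{-ty}\,dt+(1-x)cz\\
&\le x\Big(1-\frac y2+\frac{y^2}6\Big)+xy+(1-x)\frac{y^2}2\\
&\le x+\frac y2(x+y)\le x+\frac y2 .
\end{aligned}$$
So the number of rounds is at most $I=\sum_vI_v$, and $\mathbb EI\le T$.

*Step 3: enforcing the budget.* The variable $I$ is a function of independent blocks, one per node. The block of $u$ consists of its memberships in $S$ and $Q$, its time $\tau_u$, and its row $H(u)$.

Let $I^{(u)}$ be the value of $I$ after deleting $u$ from $S$ and $Q$. It does not depend on the block of $u$, and
$$|I-I^{(u)}|\le\mathbf 1\{u\in S\cup Q\}\,(1+|H(u)|).$$
Here $|H(u)|$ is a sum of independent indicators with mean at most one, so $\mathbb E(1+|H(u)|)^2\le5$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives
$$\operatorname{Var}I\le\sum_u\mathbb E\big(I-I^{(u)}\big)^2\le5\sum_u(2x_u+y_u)\le10T.$$

By Lemma 1, each round gains at most 2 in expectation. Stopping after $T$ rounds thus loses at most $2\,\mathbb E(I-T)_+\le\mathbb E|I-\mathbb EI|\le\sqrt{10T}$. ∎

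Taking $\mu=\lambda/(1-\lambda)$ with $\lambda\le1/2$, Algorithm 1 has factor
$$\frac{2(1-\lambda)}{2-\lambda+\lambda^2}=1-\frac\lambda2+O(\lambda^2).$$
For small $\lambda$, the worst-case loss of greedy is therefore twice that of the best polynomial-time policy.

## 5. Online Learning and the Exact Factor of UCB-AIMI

Theorem 3 already covers polynomial-time learners. To apply Theorems 1 and 2 to UCB-AIMI, it remains to bound its deficit.

### Assumptions

As in WXT, $w(e)=\mathbf x_e^\top\theta$ for known features $\mathbf x_e\in\mathbb R^d$ and an unknown $\theta$. We normalize so that $\|\mathbf x_e\|\le1$.

Let $O_t$ be the set of edges observed in round $t$. Put
$$\mathbf N_t=\mathbf I+\sum_{s\le t}\sum_{e\in O_s}\mathbf x_e\mathbf x_e^\top,\qquad \sigma_t(e)=\big(\mathbf x_e^\top\mathbf N_{t-1}^{-1}\mathbf x_e\big)^{1/2}.$$

In round $t$, UCB-AIMI forms the ridge estimate $\hat\theta_{t-1}$. It lets $U_t(e)$ be $\mathbf x_e^\top\hat\theta_{t-1}+c\,\sigma_t(e)$, clipped to $[0,1]$. An oracle then returns a seed whose gain under $U_t$ is, with probability at least $\beta$, at least $1/\alpha$ times the largest such gain.

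We use the confidence bound of Wen et al. (2017, Lemma 2), which rests on Abbasi-Yadkori et al. (2011). If
$$c\ge\sqrt{d\ln(1+T|\mathcal E|/d)+2\ln T}+\|\theta\|,\tag{10}$$
then for each $t\le T$, with probability at least $1-1/T$,
$$0\le U_t(e)-w(e)\le2c\,\sigma_t(e)\quad\text{for all }e.\tag{11}$$

### Auxiliary lemmas

WXT bound the effect of estimation error by a first-order expansion at $w$. That inequality fails on a two-edge path, where $U^2-w^2>2w(U-w)$ for $U>w$. We use instead a variant of the triggering-probability bound of Wang and Chen (2017).

Let $\Delta^U_t(v)$ be the gain of $v$ computed under $U_t$, and let $\Delta_t^{U*}$ be its maximum over $v$.

**Lemma 5.** *Suppose $U_t\ge w$. Let $\varepsilon_t$ be the expectation of $\sum_{e\in O_t}(U_t(e)-w(e))$, given the past and $s_t$. Then $\Delta_t^U(s_t)-\Delta_t(s_t)\le\varepsilon_t\Delta_t^{U*}$.*

*Proof.* Give each remaining edge an independent uniform $\xi_e\in[0,1]$. The true cascade $C$ uses the edges with $\xi_e\le w(e)$. The optimistic cascade uses those with $\xi_e\le U_t(e)$.

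Consider a path in the optimistic cascade to a node outside $C$. It leaves $C$ for the last time along an edge $e=(u,v)$ with $w(e)<\xi_e\le U_t(e)$. The event $u\in C$ is independent of $\xi_e$, so the expected number of such edges is at most $\varepsilon_t$.

Condition on $C$ and on the variables of all edges that start in $C$. The other variables are still independent and uniform. Each such edge therefore leads, by paths outside $C$, to an expected reward of at most $\Delta_t^U(v)\le\Delta_t^{U*}$. ∎

The next lemma turns this relative error into a bound on the deficit.

**Lemma 6.** *Let $\mu(\mathcal G)\le\mu$ and let $c$ satisfy (10). The deficit of UCB-AIMI is at most*
$$(1+\mu)\Big[1+(1-\beta/\alpha)T+2c\,d_{\max}\sqrt{2(1+\mu)^3\,dT\ln(1+T|\mathcal E|/d)}\Big].$$

*Proof.* Rounds in which (11) fails contribute at most $1+\mu$ in total. Consider a round in which (11) holds and $\Delta_t^*>0$. Put $\phi_t=\Delta_t^U(s_t)/\Delta_t^{U*}$, whose conditional mean is at least $\beta/\alpha$.

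Lemma 5, together with $\Delta_t^{U*}\ge\Delta_t^*$ and $\Delta_t(s_t)\ge0$, gives $\Delta_t(s_t)\ge(\phi_t-\varepsilon_t)\Delta_t^*$. The round thus contributes at most $(1+\mu)(1-\phi_t+\varepsilon_t)$. By (11), it remains to bound $\mathbb E\sum_t\sum_{e\in O_t}\sigma_t(e)$.

Let $\zeta_t=\sum_{e\in O_t}\sigma_t(e)^2$. Each $e\in O_t$ satisfies $\sigma_t(e)^2\le\min\{1,\zeta_t\}\le2\ln(1+\zeta_t)$. Moreover $\det\mathbf N_t\ge(1+\zeta_t)\det\mathbf N_{t-1}$, so
$$\sum_t\ln(1+\zeta_t)\le\ln\det\mathbf N_T\le d\ln(1+T|\mathcal E|/d).$$
The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_t\sum_{e\in O_t}\sigma_t(e)\le\Big(\mathbb E\sum_t|O_t|^2\Big)^{1/2}\big(2d\ln(1+T|\mathcal E|/d)\big)^{1/2}.$$
Finally, $\mathbb E|O_t|^2\le d_{\max}^2(1+\mu)^3$ by Lemma 1. ∎

### Major result

**Theorem 5.** *Let $\pi$ be UCB-AIMI with an exact oracle. Let $c$ satisfy (10) and exceed its right side by at most a polylogarithmic factor.*

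*(a) If $\mu(\mathcal G)\le\mu$, then*
$$f(\pi)\ge\rho(\min\{\mu,1\})\,\mathrm{OPT}-\tilde O\Big((1+\mu)^{5/2}d_{\max}\big(d+\sqrt d\,\|\theta\|\big)\sqrt T\Big),$$
*where $\tilde O$ hides only logarithmic factors.*

*(b) On the networks of Theorem 1, with $d=1$, $\mathbf x_e=1$ and $\theta=p$,*
$$f(\pi)\le\big(\rho(\lambda)+\epsilon+o(1)\big)\,\mathrm{OPT}\qquad\text{as }T\to\infty.$$

*Hence the factor in (a) is best possible for every $\mu$. Under Assumption 1 alone, the factor of UCB-AIMI is exactly $1-1/e$.*

*Proof.* For (a), substitute Lemma 6 with $\alpha=\beta=1$ into Theorem 2.

For (b), the out-degrees are constant and $|\mathcal E|=T^{O(1)}$, so Lemma 6 gives $D(\pi)=\tilde O(\sqrt T)$. Since $\mathrm{OPT}\ge T/e$, Theorem 1 gives the stated bound.

The last two claims follow by taking $\lambda=\min\{\mu,1\}$ and $\lambda=1$ in (b). ∎

## Appendix A. Proof of Lemma 4

Let $W$ be a weighted digraph on $m$ vertices with total weight one. Let $\operatorname{val}(W)$ be the largest forward weight of an ordering. Guruswami et al. (2011) prove, under the UGC, that for every $\gamma>0$ it is NP-hard to distinguish $\operatorname{val}(W)\ge1-\gamma$ from $\operatorname{val}(W)\le1/2+\gamma$. We may assume that $\gamma$ is small and $m$ is large. We regularize $W$ by the standard method of duplicating vertices and sampling edges.

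**Balancing.** Let $\operatorname{out}(i)$ and $\operatorname{in}(i)$ be the weighted degrees of vertex $i$. Put
$$P=\{i:\operatorname{out}(i)>\operatorname{in}(i)\},\qquad s=\sum_{i\in P}\big(\operatorname{out}(i)-\operatorname{in}(i)\big).$$
Place $P$ first, and order both $P$ and its complement at random. The expected forward weight is $(1+s)/2$. So if $s>2\gamma$, we already know that the first case holds. Otherwise, the numbers $a_i=\max\{\operatorname{out}(i),\operatorname{in}(i)\}$ sum to $1+s\le1+2\gamma$.

**Sampling.** Put $M=m^2$ and $\ell=\lceil\ln^2M\rceil$. Replace vertex $i$ by $n_i=\lceil Ma_i\rceil+\ell$ copies. For large $m$, the total number $N$ of copies satisfies $M\le N\le(1+3\gamma)M$.

Form $G$ by joining each copy of $i$ to each copy of $j$ independently with probability $\ell MW_{ij}/(n_in_j)$. This is at most one, because $MW_{ij}\le n_i$ and $\ell\le n_j$.

**Degrees.** Every expected in-degree and out-degree is at most $\ell$. By the Chernoff bound, all degrees are at most $K=\lfloor(1+\gamma)\ell\rfloor$, except with probability $2Ne^{-\gamma^2\ell/3}=o(1)$.

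**Orderings.** Fix an ordering of the copies. Choosing one uniform copy of each vertex induces a random ordering of $W$. The expected number of forward edges of $G$ is $\ell M$ times the expected forward weight of this induced ordering. It is therefore at most $\ell M\operatorname{val}(W)$, with equality when the copies follow a best ordering of $W$.

For each ordering, a deviation of more than $\gamma\ell M$ from the mean has probability at most $2e^{-\gamma^2\ell M/3}$. There are $N!=e^{O(M\ln M)}$ orderings. So with probability $1-o(1)$,
$$|F(G)-\ell M\operatorname{val}(W)|\le\gamma\ell M.$$

Finally, $\ell M\le NK\le(1+3\gamma)(1+\gamma)\ell M$. The two cases thus give $F(G)\ge(1-6\gamma)NK$ and $F(G)\le(1/2+2\gamma)NK$, respectively. Replacing $\gamma$ by $\gamma/6$ proves the lemma. ∎
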